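\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{How Many Variables Must Clients Share? Tight Limits of Network-Independent Federated Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The federated learning algorithm FedCET removes client drift while sharing one variable per round, and its ancestor NIDS can be tuned without knowing the network. In this paper, we determine what these two properties cost. We study all methods that do not know the communication schedule and that act linearly, with bounded coefficients, on quadratic losses. Their memory, local computation, and dependence on time are unrestricted. Let $\kappa$ be the condition number. If a server is reachable at unknown times, the best contraction factor per communication with one shared variable is exactly $(\kappa-1)/(\kappa+1)$, however similar the local losses are. A second variable lowers the number of communications from order $\kappa$ to the optimal order $\sqrt\kappa$, and makes the factor independent of $\kappa$ for sufficiently similar losses. If the topology can also change, acceleration becomes impossible. Every accelerated method is unstable under round-robin pairwise averaging, and with any number of shared variables, order $\kappa\chi$ rounds of spectral gap $1/\chi$ are needed per digit of accuracy. Methods tuned to the network need only order $\sqrt\kappa\chi$. A gradient method that shares one variable attains the bound $\kappa\chi$.
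\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Heterogeneous Data, Time-Varying Networks, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}

In federated learning, clients save communication by training locally between exchanges \cite{fedavg}. On heterogeneous data, local training pulls each client toward its own minimizer, and this drift must be corrected. SCAFFOLD \cite{scaffold} and FedLin \cite{fedlin} correct it by transmitting a second variable. In \cite{fedcet}, Liu and Wang propose FedCET, which converges linearly with one transmitted variable. FedCET is the decentralized method NIDS \cite{nids}, run with a mixing matrix that switches between the identity and exact averaging.

This construction raises two questions. The first is whether the second variable is redundant. The second concerns the main feature of NIDS. On a fixed network with spectral gap $1/\chi$, NIDS needs $O((\kappa+\chi)\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$, with parameters that do not depend on the network. Once the matrix switches, the analysis in \cite{fedcet} requires the weight of the correction to be smaller by a factor of order $\kappa$. Is this loss unavoidable?

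Existing results do not answer either question. In \cite{proxskip}, ProxSkip reaches order $\sqrt\kappa$ communications with one variable, but its correction is matched to the communication probability. In \cite{led}, it is reported that the undamped recursion often diverges in simulations when communications are skipped. For time-varying graphs, DIGing \cite{diging} shares two variables, and its local-update version is studied in \cite{wang}. The methods in \cite{panda,wulu,svl} share one. In \cite{adom}, the optimal complexity on time-varying graphs is shown to be $\Theta(\sqrt\kappa\chi\log(1/\epsilon))$, and it is attained by a method whose parameters depend on $\chi$. The lower bounds in \cite{as,scaman,adom} allow unlimited messages and tuning to the network, so they cannot detect the cost of giving up either.

In this paper, we answer both questions for network-independent linear methods. With an intermittent server, the second variable is worth a factor $\sqrt\kappa$ in general, and a factor $\kappa$ on similar data (Theorem~\ref{th:server}). In particular, two variables in one round cannot be replaced by one variable in two rounds. When clients also change partners, stability alone excludes acceleration (Theorem~\ref{th:unstable}). Consequently, no time-invariant method in this class combines the rate of NIDS with convergence on time-varying graphs (Corollary~\ref{cor}). The optimal complexity is then $\Theta(\kappa\chi\log(1/\epsilon))$ for every number of shared variables, and one variable attains it (Theorems~\ref{th:upper} and~\ref{th:anym}).

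The lower bounds are the main contribution. The matching algorithms are adapted from known ones, as indicated below.

\section{Preliminaries}
\subsection{Notations}

Vectors held by $N$ clients are stacked as rows, and $\Vert\cdot\Vert$ is the Euclidean or Frobenius norm. We write $J=\frac1N\mathbf{1}\mathbf{1}^{\bf T}$. The gap of a doubly stochastic matrix $W$ is $\gamma(W)=1-\Vert W-J\Vert_2$. The convex conjugate of $\varphi$ is $\varphi^*$. For a nonzero polynomial $Q$, its homogeneous part of highest degree is $Q^\circ$.

\subsection{Problem Settings}

The clients seek the minimizer $x^*$ of
\begin{align*}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^n,
\end{align*}
where only client $i$ knows $f_i$.

\begin{assumption}\label{as:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu>1$.
\end{assumption}

The losses are \emph{$\delta$-similar} if every $\nabla f_i-\nabla f$ is $\delta$-Lipschitz. We set $F(x)=\sum_if_i(x_i)$, and $\mathbf{x}^*$ has all rows equal to $x^*$.

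A \emph{schedule} is a sequence $W(0),W(1),\dots$ of symmetric doubly stochastic matrices. In a \emph{network-independent method with $m$ variables}, client $i$ forms a message $u_i(t)\in(\R^n)^m$ at time $t$ and then learns
\begin{align*}
w_i(t)=u_i(t)-\sum_jW_{ij}(t)u_j(t).
\end{align*}
Its message $u_i(t)$ and its model $x_i(t)$ are functions of $t$, $f_i$, and $w_i(0),\dots,w_i(t-1)$. These functions are the same for all clients. They may depend on $\mu$, $L$, and $\delta$, but not on $N$ or the schedule. We restrict them only on scalar quadratics.

\begin{assumption}\label{as:lin}
If $n=1$ and $f_i(x)=\frac h2x^2-b_ix$, then
\begin{align*}
u_i(t)&=B_h(t)b_i-\sum_{s<t}M_h(t,s)w_i(s),\\
x_i(t)&=D_h(t)b_i-\sum_{s<t}C_h(t,s)w_i(s),
\end{align*}
where, for each $h\in[\mu,L]$, the coefficients are bounded in $t$ and $s$.
\end{assumption}

Boundedness says that an isolated client does not amplify its data, or one received value, without limit. The assumption allows local steps, momentum, exact local minimization, varying learning rates, and sending different quantities in turn. FedCET and NIDS with fixed parameters and a learning rate below $2/L$ satisfy it with $m=1$, and DIGing satisfies it with $m=2$. From now on, a \emph{method} means a network-independent method satisfying Assumption~\ref{as:lin}.

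A step with $W(t)=\I$ is \emph{idle}. A \emph{server schedule} has $W(t)\in\{\I,J\}$ for all $t$, as in \cite{fedcet}. Let $x_i^\circ$ minimize $f_i$. We measure the error by
\begin{align*}
\varepsilon(t)=\frac{\Vert x(t)-\mathbf{x}^*\Vert}{\sqrt N R},\quad
R^2=\Vert x^*\Vert^2+\frac1N\sum_i\Vert x_i^\circ\Vert^2 .
\end{align*}
Let $E_k$ be the supremum of $\varepsilon(t)$ over all $n$ and $N$, all instances with $R>0$, all server schedules, and all times $t$ preceded by at least $k$ communications. The \emph{contraction factor} of the method is
\begin{align*}
\rho=\limsup_{k\to\infty}E_k^{1/k}.
\end{align*}
Restricting the supremum to $\delta$-similar instances defines $\rho_\delta\le\rho$.

\section{Main Results}

We first give the algorithms and their rates. We then prove the lower bounds, for an intermittent server and for changing topologies.

\subsection{Algorithm Description}

In our notation, FedCET sends $u_i=x_i-\alpha(\nabla f_i(x_i)+d_i)$ and updates $d_i\leftarrow d_i+cw_i$ and $x_i\leftarrow u_i-c\alpha w_i$. Algorithm~\ref{alg:one} keeps a correction weight of order $\mu$, but mixes the models with full weight, as in \cite{led,proxskip}.

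\begin{algorithm}
\caption{One shared variable (client $i$)}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Initialization}: $x_i=d_i=0$.
\FOR{$t=0,1,\dots$}
\STATE Send $u_i=x_i-\frac1L(\nabla f_i(x_i)+d_i)$ and obtain $w_i$.
\STATE Set $x_i\leftarrow u_i-w_i$ and $d_i\leftarrow d_i+\frac\mu2w_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} uses exact local minimization. Option~A is Nesterov's method \cite{nesterov} on the dual problem, as in \cite{scaman}. Option~S is DANE \cite{dane}. Both are arranged so that an idle step leaves the state unchanged.

\begin{algorithm}
\caption{Two shared variables (client $i$)}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Initialization}: $v_i=d_i=0$ and $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.
\FOR{$t=0,1,\dots$}
\STATE Set $x_i=\arg\min_x\{f_i(x)+\langle d_i,x\rangle\}$.
\STATE Option A: $u_i^1=d_i+\mu x_i-v_i$, \ $u_i^2=\mu x_i+\beta u_i^1$.
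\STATE Option S: $u_i^1=x_i-2v_i$, \ $u_i^2=-\nabla f_i(x_i-v_i)-d_i$.
\STATE Send $(u_i^1,u_i^2)$ and obtain $(w_i^1,w_i^2)$.
\STATE Set $v_i\leftarrow v_i+w_i^1$ and $d_i\leftarrow d_i+w_i^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \emph{dual ascent} we mean the method that computes $x_i$ as in Algorithm~\ref{alg:two}, sends $u_i=x_i$, and sets $d_i\leftarrow d_i+\frac{2\mu L}{\mu+L}w_i$.

\subsection{Convergence Analysis}

\begin{theorem}\label{th:upper}
For every schedule, Algorithm~\ref{alg:one} satisfies
\begin{align*}
\varepsilon(t)\le4\kappa\prod_{s<t}\Big(1+\frac{\gamma(W(s))}{4\kappa}\Big)^{-1/2}.
\end{align*}
Hence $O(\kappa\chi\log(\kappa/\epsilon))$ steps of gap at least $1/\chi$ give $\varepsilon(t)\le\epsilon$, whatever happens in the other steps.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

\begin{lemma}\label{lem:upper}
Dual ascent has $\rho\le\frac{\kappa-1}{\kappa+1}$. Algorithm~\ref{alg:two} has $\rho\le(1-\kappa^{-1/2})^{1/2}$ with Option~A, and $\rho_\delta\le\sqrt{\delta/\mu}$ for $\delta<\mu$ with Option~S.
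\end{lemma}
\begin{proof}
Only communications change $d$ and $v$, and $Jd=Jv=0$. On the subspace $Jd=0$, the function $\sum_if_i^*(-d_i)$ is $\frac1L$-strongly convex and $\frac1\mu$-smooth. Its gradient there is $-(\I-J)x$, and its minimizer is $d^*=-\nabla F(\mathbf{x}^*)$. Also $\Vert x-\mathbf{x}^*\Vert\le\Vert d-d^*\Vert/\mu$ and $\Vert d^*\Vert\le\sqrt{2N}LR$.

Dual ascent is gradient descent on this function with the optimal constant step. In Option~A, a communication gives $v^+=d+\mu(\I-J)x$ and $d^+=v^++\beta(v^+-v)$. This is Nesterov's scheme, whose objective gap after $k$ steps is at most $2(1-\kappa^{-1/2})^k$ times the initial gap \cite[Sec.~2.2]{nesterov}. The first two claims follow.

In Option~S, a communication gives $v^+=(\I-J)x-v$ and $d^+=-(\I-J)\nabla F(x-v)$. Starting from $v=0$, the first communication keeps $d$ and sets $v=(\I-J)x$. The second resets $v$ to zero and replaces $d_i$ by $-\nabla(f_i-f)(\bar x)$, where $\bar x$ is the mean of the $x_i$. The new distance to $d^*$ is at most $\delta\sqrt N\Vert\bar x-x^*\Vert\le\frac\delta\mu\Vert d-d^*\Vert$.
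\end{proof}

\subsection{Lower Bounds with an Intermittent Server}

A method may have unlimited memory. The next lemma shows that, after suitably chosen idle periods, only $m$ numbers per client matter. The extraction is the one used for spreading models in Banach space theory \cite{bs}.

\begin{lemma}\label{lem:red}
Fix a method and a finite set $\mathcal H\subset[\mu,L]$. For $h\in\mathcal H$, there are $B_h\in\R^m$, $M_h\in\R^{m\times m}$, $C_h\in\R^{1\times m}$, and $D_h\in\R$ with the following property. Take any scalar quadratics with curvatures $h_i\in\mathcal H$ and any mixing matrices $W_0,W_1,\dots$. Put $q[0]=0$ and
\begin{equation}\label{red}
\left\{\begin{aligned}
u_i[k]&=B_{h_i}b_i-M_{h_i}q_i[k],\\
x_i[k]&=D_{h_i}b_i-C_{h_i}q_i[k],\\
q[k+1]&=q[k]+(\I-W_k)u[k].
\end{aligned}\right.
\end{equation}
Then $x[k]$ is a limit of models that the method produces after the steps $W_0,\dots,W_{k-1}$, interleaved with idle steps.
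\end{lemma}
\begin{proof}
By boundedness and a diagonal argument, there is an infinite set $\mathcal T$ of times such that $B_h(t)$, $D_h(t)$, $M_h(t,s)$, and $C_h(t,s)$ converge as $t\to\infty$ in $\mathcal T$, for all $s$ and $h\in\mathcal H$. After thinning $\mathcal T$, the last two limits also converge as $s\to\infty$ in $\mathcal T$. Call the final limits $B_h,D_h,M_h,C_h$.

Choose $t_0<\dots<t_k$ in $\mathcal T$. Apply $W_j$ at time $t_j$ for $j<k$, and let the other steps be idle. Since $w=0$ at idle steps, $x(t_k)$ is a fixed polynomial in the coefficients indexed by these times. Letting $t_k,t_{k-1},\dots,t_0$ tend to infinity in this order gives \eqref{red}.
\end{proof}

We call \eqref{red} the \emph{reduced model}. It inherits every error bound that is uniform in the placement of idle steps. For $\mathcal H=\{\mu,L\}$, we speak of $\mu$-clients and $L$-clients.

The following \emph{test instance} will be used several times. For rational $\theta\in(0,1)$, a fraction $\theta$ of the clients are $L$-clients with $b_i=0$. The others are $\mu$-clients with $b_i=1$. Put
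\begin{align*}
h_\theta=\theta L+(1-\theta)\mu,\qquad M^\theta=\theta M_\mu+(1-\theta)M_L .
\end{align*}
Then $x^*=(1-\theta)/h_\theta$. If every $W_k=J$, the difference $\Delta=u_\mu-u_L$ satisfies $\Delta[0]=B_\mu$ and $\Delta[k+1]=(\I-M^\theta)\Delta[k]$. The model of an $L$-client is therefore
\begin{align}\label{test}
x_L[k]=(1-\theta)\sum_{j<k}C_L(\I-M^\theta)^jB_\mu .
\end{align}

\begin{theorem}\label{th:server}
\textup{(i)} Every method with one variable satisfies
\begin{align*}
\rho\ge\rho_\delta\ge\frac{\kappa-1}{\kappa+1}\qquad\text{for every }\delta>0 .
\end{align*}
\textup{(ii)} Every method with any number of variables satisfies $\rho\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.
\end{theorem}
\begin{proof}
(i) Suppose $\rho_\delta<1$. Let $\mathcal H$ be a grid from $\mu$ to $L$ with spacing at most $\delta$. We use two clients and $W_k=J$. All instances below are $\delta$-similar, so $x_i[k]\to x^*$ in each.

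Identical clients have $q=0$, so $D_h=1/h$. For equal curvatures $h$ and $b=(1,-1)$, we have $x^*=0$, $R=1/h$, and
\begin{align*}
x_1[k]=\frac1h-C_hB_h\sum_{j<k}(1-M_h)^j .
\end{align*}
Convergence forces $C_hB_h\ne0$, $|1-M_h|<1$, and $C_hB_h=M_h/h$. Thus $x_1[k]=(1-M_h)^k/h$, and
\begin{align}\label{one}
\rho_\delta\ge|1-M_h|\qquad(h\in\mathcal H).
\end{align}
Moreover, a client of curvature $h$ always has $u_i=(M_h/C_h)x_i$.

Now take adjacent curvatures $h,h'$ and $b=(1,0)$. With $q=q_1=-q_2$, we have $x_1=1/h-C_hq$ and $x_2=C_{h'}q$. Both tend to $1/(h+h')$, so $q$ tends to a nonzero limit. Its increments $(u_1-u_2)/2$ tend to zero, which gives $M_h/C_h=M_{h'}/C_{h'}$. Next,
\begin{align*}
hx_1+h'x_2=1-(hC_h-h'C_{h'})q\to1
\end{align*}
gives $hC_h=h'C_{h'}$. Hence $hM_h$ is constant on $\mathcal H$, and $M_\mu=\kappa M_L$. By \eqref{one},
\begin{align*}
\rho_\delta\ge\max\{|1-M_L|,|1-\kappa M_L|\}\ge\frac{\kappa-1}{\kappa+1}.
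\end{align*}

(ii) We use the classical Chebyshev argument. By \eqref{test}, $x_L[k]=(1-\theta)\pi_k(\theta)$ for a polynomial $\pi_k$ of degree less than $k$. The test instance has $R\le\sqrt2/\mu$ and $\sqrt\theta\,|x_L[k]-x^*|\le RE_k$. Therefore the polynomial
\begin{align*}
\theta(1-\theta)\big(1-h_\theta\pi_k(\theta)\big),
\end{align*}
of degree at most $k+2$, is bounded by $\sqrt2\kappa E_k$ on $[0,1]$. At $\theta=-1/(\kappa-1)$, where $h_\theta=0$, its modulus is $\kappa/(\kappa-1)^2$. The extremal growth of Chebyshev polynomials gives
\begin{align*}
\frac{\kappa}{(\kappa-1)^2}\le\sqrt2\kappa E_k\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{k+2},
\end{align*}
which proves the claim.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:upper}, part (i) is exact, and two variables attain the order in part (ii). Part (ii) is the analog of \cite{as} in our model. For FedCET with fixed $\alpha$ and $c$, the reduced model has $M_h=c/h$, so \eqref{one} forces $c<2\mu$. The order of the condition $c\le\mu/(2\mu\alpha+8)$ in \cite{fedcet} is thus necessary for tuning that ignores the period. The proof shows that every one-variable method obeys the same restriction.
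\end{remark}

\subsection{Lower Bounds with Changing Topologies}

In a \emph{round-robin schedule}, the clients form two groups of $r$ members, each indexed modulo $r$. The non-idle step number $k=0,1,\dots$ averages client $i$ of the first group with client $i+k$ of the second, for all $i$. A method is \emph{round-robin stable} if, for every $r$ and every scalar quadratic instance, its models are bounded uniformly over time and over these schedules.

For the reduced model with $\mathcal H=\{\mu,L\}$, define
\begin{align*}
\Phi(\xi,\eta)=C_L(\I+\xi M_\mu+\eta M_L)^{-1}B_\mu=\frac{P(\xi,\eta)}{Q(\xi,\eta)},
\end{align*}
where $P$ and $Q$ are coprime and $Q(0,0)=1$. Then $Q$ divides $\det(\I+\xi M_\mu+\eta M_L)$, so $\deg Q\le m$. This one function describes both the server and the round-robin dynamics. For the server, put
\begin{align}\label{S}
S_\theta(\sigma)=\frac1\sigma\Phi\Big(\frac\theta\sigma,\frac{1-\theta}\sigma\Big)
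=\sum_{j\ge0}\frac{C_L(\I-M^\theta)^jB_\mu}{(1+\sigma)^{j+1}},
\end{align}
where the expansion holds for large $|\sigma|$. Also let $\psi(\zeta)=\frac{\zeta}{2(1-\zeta)}$. Consider two conditions:
\begin{itemize}
\item[(C1)] $\lim_{\sigma\to0}S_\theta(\sigma)=1/h_\theta$ for all rational $\theta\in(0,1)$.
\item[(C2)] For every root of unity $\omega\ne1$, the function $\zeta\mapsto\Phi(\psi(\omega\zeta),\psi(\zeta))$ has no pole in $|\zeta|<1$.
\end{itemize}

\begin{lemma}\label{lem:pole}
If \textup{(C1)} holds, then $L\xi+\mu\eta$ divides $Q^\circ$. If \textup{(C2)} also holds, then $S_\theta$ has a pole in $|\sigma|<4m/\kappa$ for some rational $\theta\in(0,1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:pole}.
\end{proof}

\begin{theorem}\label{th:unstable}
Every round-robin stable method with $m$ variables has $\rho\ge1-4m/\kappa$.
\end{theorem}
\begin{proof}
Suppose $\rho<1$. By \eqref{test}, the series \eqref{S} converges for $|1+\sigma|>\rho$, and it equals $1/h_\theta$ at $\sigma=0$. This gives (C1).

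To verify (C2), let $\omega^r=1$. Let the first group consist of $L$-clients with $b_i=0$, and the second of $\mu$-clients with $b_j=\omega^j$. By linearity, these complex data stand for two real instances. In the reduced model, the messages of the two groups have the form $U[k]\omega^i$ and $V[k]\omega^j$. With $\Delta[k]=\omega^kV[k]-U[k]$, we get
\begin{align*}
U[k]&=\tfrac12M_L\sum_{l<k}\Delta[l],\\
\omega^kV[k]&=\omega^kB_\mu-\tfrac12M_\mu\sum_{l<k}\omega^{k-l}\Delta[l].
\end{align*}
Subtracting and taking generating functions gives
\begin{align}\label{rr}
\sum_{k\ge0}C_L\Delta[k]\zeta^k=\frac{\Phi(\psi(\omega\zeta),\psi(\zeta))}{1-\omega\zeta}.
\end{align}
Here $C_L\Delta[k]/2$ is the increment of the model of the $L$-client with index $0$. It is bounded, so (C2) holds.

Lemma~\ref{lem:pole} now gives a pole $\sigma_0$ of some $S_\theta$ with $|\sigma_0|<4m/\kappa$. Hence $\rho\ge|1+\sigma_0|\ge1-4m/\kappa$.
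\end{proof}

The conclusion concerns server schedules. A method that merely stays bounded when partners change must send order $\kappa$ vectors per client and digit of accuracy when $m\le\kappa/8$, even if partners never change.

For time-invariant methods, the result extends to the usual setting in which every graph is connected. Call a method \emph{time-invariant} if, on scalar quadratics, it has a finite-dimensional state $y_i$ with
\begin{align*}
y_i(t+1)&=A_hy_i(t)+\Gamma_hw_i(t),& y_i(0)&=y_h^0b_i,\\
u_i(t)&=U_hy_i(t),& x_i(t)&=X_hy_i(t),
\end{align*}
and $A_h^t$ converges as $t\to\infty$. The last condition says that an isolated client settles.

\begin{corollary}\label{cor}
Suppose a time-invariant method with $m$ variables converges to $x^*$ on every instance and every schedule with $\inf_t\gamma(W(t))>0$. Then there is a scalar quadratic instance such that, for all sufficiently large $\chi$, the fixed matrix $W=(1-\frac1\chi)\I+\frac1\chi J$ gives
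\begin{align*}
\limsup_{t\to\infty}\varepsilon(t)^{1/t}\ge1-\frac{4m}{\kappa\chi}.
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

These bounds weaken as $m$ grows. The last theorem shows that longer messages do not restore acceleration. Fix $p\ge1$, $N=2p+2$, and $\chi=2N$. Call a step \emph{good} if its gap is at least $1/\chi$. Let $\bar E_k$ be the supremum of $\varepsilon(t)$ over scalar quadratic instances with $N$ clients, all schedules, and all times preceded by at least $k$ good steps.

\begin{theorem}\label{th:anym}
For every method with $\rho<1$ and any number of variables, there is $c_0>0$ such that, for all $k$,
\begin{align*}
\bar E_k\ge c_0\Big(1+\frac1{p\kappa}\Big)^{-k}\ge c_0\exp\Big(-\frac{8k}{\kappa\chi}\Big).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:anym}.
\end{proof}

\begin{remark}
By Theorems~\ref{th:upper} and~\ref{th:anym}, the optimal number of good steps is $\Theta(\kappa\chi\log(1/\epsilon))$ as $\epsilon\to0$. A method that is told $\chi$ and which steps are good can run the algorithm of \cite{adom} on those steps, and needs $O(\sqrt\kappa\chi\log(1/\epsilon))$ of them. Such methods are outside our lower bounds. So are nonlinear rules that infer the schedule, for example by testing whether $w_i(t)=0$.
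\end{remark}

\section{Numerical Evaluations}

The values in this section come from the formulas above, not from simulations. Let $\kappa=10^4$. With an intermittent server, reducing the error by a factor $e$ asymptotically takes $1/\ln(1/\rho)$ communications. This is about $5000$ for the best one-variable method and at most $200$ for Option~A. No method can go below about $50$. For $\delta=\mu/4$, the one-variable figure is unchanged, whereas Option~S needs at most $1.45$.

Theorem~\ref{th:unstable} predicts that Option~A is not round-robin stable. A direct calculation gives
\begin{align*}
L\,\Phi(\xi,\eta)=\frac{1+\beta+\xi+\eta}{1+2\xi+2\eta/\sqrt\kappa+(\xi+\eta)(\xi+\eta/\kappa)} .
\end{align*}
Take $\omega=-1$ and $\zeta=1/z$ in \eqref{rr}, so that $\xi=-\frac1{2(z+1)}$ and $\eta=\frac1{2(z-1)}$. The denominator is about $-0.51$ at $z=1.1$ and about $0.08$ at $z=1.2$, and the numerator is positive between these points. Thus, with four clients that alternate between two pairings, the error of Option~A grows at an exponential rate above $1.1$.

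\section{Conclusions}

For network-independent linear methods, the number of shared variables determines the order of the communication complexity. With an intermittent server, one variable gives order $\kappa$ and two give the optimal order $\sqrt\kappa$. With changing topologies, no number of variables improves on order $\kappa\chi$, which a one-variable relative of FedCET attains. We do not know whether the factor $m$ in Theorem~\ref{th:unstable} is necessary, or how far the bounds extend to nonlinear methods.

\appendices

\section{Proof of Theorem \ref{th:upper}}\label{ap:upper}

We view the gradient step as a step on a dual objective, as in dual-free methods \cite{dvr}. Mixing also decreases this objective, which is the principle behind \cite{wulu}.

Let $\nu=\mu/2$, $s=\nu/L$, $\varphi=F-\frac\nu2\Vert\cdot\Vert^2$, and $F_d=F+\langle d,\cdot\rangle$. The iterates satisfy $Jd=0$. For a state $(x,d)$, put $y=-(d+\nu x)$ and
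\begin{align*}
V&=\varphi^*(y)+\tfrac\nu2\Vert x\Vert^2+F(\mathbf{x}^*),\\
G&=\varphi(x)+\varphi^*(y)-\langle x,y\rangle=F_d(x)+V-F(\mathbf{x}^*).
\end{align*}
Fenchel's inequality gives, for every $z$,
\begin{align}\label{weak}
F_d(z)+V-F(\mathbf{x}^*)\ge\tfrac\nu2\Vert z-x\Vert^2 .
\end{align}
In particular, $G\ge0$ and $V\ge\frac\nu2\Vert x-\mathbf{x}^*\Vert^2$.

First consider the local step. With $g=\nabla\varphi(x)$, the message is $u=x-(g-y)/L$. Primes refer to the state $(u,d)$, so $y'=(1-s)y+sg$. Since $\varphi^*$ is $\frac1{L-\nu}$-strongly convex,
\begin{align*}
\varphi^*(y')&\le(1-s)\varphi^*(y)+s\varphi^*(g)-\tfrac s{2L}\Vert g-y\Vert^2,\\
\tfrac\nu2\Vert u\Vert^2&=\tfrac\nu2\Vert x\Vert^2-s\langle x,g-y\rangle+\tfrac s{2L}\Vert g-y\Vert^2 .
\end{align*}
Adding these and using $\varphi^*(g)=\langle x,g\rangle-\varphi(x)$ gives $V'\le V-sG$. As $u$ is a gradient step on $F_d$, we have $F_d(u)\le F_d(x)$, and hence $G'\le G$.

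By \eqref{weak}, $\frac1{2L}\Vert\nabla F_d(u)\Vert^2\le F_d(u)-\min F_d\le G'$. Smoothness and Young's inequality then give
\begin{align*}
F(\mathbf{x}^*)\le F_d(Ju)\le F_d(u)+G'+L\Vert u-Ju\Vert^2 .
\end{align*}
Therefore $V'\le2G'+L\Vert u-Ju\Vert^2$.

Mixing replaces $u$ by $Wu$ and leaves $y'$ unchanged. With $\gamma=\gamma(W)$, the next value $V^+$ satisfies
\begin{align*}
V^+&\le V'-\tfrac{\nu\gamma}2\Vert u-Ju\Vert^2\\
&\le V-\tfrac{s\gamma}2\big(2G'+L\Vert u-Ju\Vert^2\big)\le V-\tfrac{s\gamma}2V^+ .
\end{align*}
Thus $V^+\le V/(1+\frac\gamma{4\kappa})$.

Finally, let $y^*=\nabla\varphi(\mathbf{x}^*)$. Since $\varphi^*$ is $\frac1\nu$-smooth, the initial value satisfies $\frac2\nu V\le\Vert\mathbf{x}^*\Vert^2+\Vert y^*\Vert^2/\nu^2$. As $\Vert y^*\Vert\le L\Vert x^\circ\Vert+\frac32L\Vert\mathbf{x}^*\Vert$, this is at most $16\kappa^2NR^2$. The theorem follows.

\section{Proof of Lemma \ref{lem:pole}}\label{ap:pole}

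Condition (C1) says that $t\,\Phi(t\theta,t(1-\theta))\to1/h_\theta$ as $t\to\infty$. In particular, $P\ne0$. For all but finitely many $\theta$, neither $P^\circ$ nor $Q^\circ$ vanishes at $(\theta,1-\theta)$. Hence $\deg Q=\deg P+1$ and
\begin{align}\label{top}
Q^\circ=(L\xi+\mu\eta)P^\circ .
\end{align}
This proves the first claim. Now assume (C2) as well. The map $\psi$ sends the unit disk bijectively onto $\Omega=\{\re\xi>-\frac14\}$.

\emph{Step 1: $Q$ has no zero in $\Omega\times\Omega$.} We use a standard stability test for two-variable polynomials \cite{dms}, and include the argument. Put $Z(\zeta_1,\zeta_2)=Q(\psi(\zeta_1),\psi(\zeta_2))$, so $Z(0,0)=1$. By (C2), a zero of $Z(\omega\zeta,\zeta)$ in the disk gives a common zero of $P$ and $Q$. Coprime polynomials in two variables have finitely many common zeros, and each determines at most one $\omega$. So $Z(\omega\zeta,\zeta)$ is zero-free for a dense set of $\omega$ on the unit circle. By Hurwitz's theorem, it is zero-free for all $|\omega|=1$.

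Thus $Z\ne0$ whenever $|\zeta_1|=|\zeta_2|<1$. By the argument principle, the number of zeros of $Z(\zeta_1,\cdot)$ in $|\zeta_2|<|\zeta_1|$ is constant on $0<|\zeta_1|<1$. It is zero for small $\zeta_1$. Exchanging the variables completes the step.

\emph{Step 2: $Q(0,\cdot)$ has a large root.} Write $Q=\sum_{j\le\ell}a_j(\xi)\eta^j$ with $a_\ell\not\equiv0$. By \eqref{top}, $1\le\ell\le m$. The polynomial $a_\ell$ is the locally uniform limit of $\eta^{-\ell}Q(\cdot,\eta)$ as $\eta\to+\infty$. By Hurwitz's theorem, it has no zero in $\Omega$.

For $\xi\in\Omega$, let $\eta_1(\xi),\dots,\eta_\ell(\xi)$ be the roots of $Q(\xi,\cdot)$, and define
\begin{align*}
g(\xi)=\sum_{j=1}^\ell\Big(-\frac14-\re\eta_j(\xi)\Big)
=\re\frac{a_{\ell-1}(\xi)}{a_\ell(\xi)}-\frac\ell4 .
\end{align*}
This function is harmonic on $\Omega$, and every summand is nonnegative by Step~1. Harnack's inequality for the half-plane gives $g(\xi)\le(1+4\xi)g(0)$ for real $\xi\ge0$.

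As $\xi\to+\infty$, the polynomials $\lambda\mapsto\xi^{-\deg Q}Q(\xi,\xi\lambda)$ converge to $Q^\circ(1,\lambda)$. This limit is nonzero and vanishes at $\lambda=-\kappa$, by \eqref{top}. So some root equals $-\kappa\xi+o(\xi)$, and $g(\xi)\ge\kappa\xi-o(\xi)$. It follows that $g(0)\ge\kappa/4$. Hence $Q(0,\cdot)$ has a root $\eta_0$ with
\begin{align*}
|\eta_0|\ge-\re\eta_0\ge\frac14+\frac\kappa{4m}.
\end{align*}

\emph{Step 3: the root gives a pole.} As $\theta\to0$, the polynomial $t\mapsto Q(t\theta,t(1-\theta))$ has a root $t_\theta\to\eta_0$. Different small $\theta$ give different points $(t_\theta\theta,t_\theta(1-\theta))$, and only finitely many of these are zeros of $P$. For some small rational $\theta>0$, the number $1/t_\theta$ is therefore a pole of $S_\theta$ of modulus less than $4m/\kappa$.

\section{Proof of Corollary \ref{cor}}\label{ap:cor}

Let $\Pi_h=\lim_tA_h^t$. The reduced model has $B_h=U_h\Pi_hy_h^0$, $M_h=-U_h\Pi_h\Gamma_h$, and $C_h=-X_h\Pi_h\Gamma_h$. We use the following consequence of the maximum principle twice. If functions holomorphic on a closed disk converge uniformly on its boundary to a rational function, then that function has no pole in the disk, and the convergence holds inside.

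\emph{Step 1: \textup{(C2)} holds.} Use the data from the proof of Theorem~\ref{th:unstable}, with $\omega\ne1$. Form blocks by placing $\tau$ idle steps before and after each round-robin step. Then replace every matrix $W$ by $(1-\gamma)W+\gamma J$, which has gap at least $\gamma$.

The states keep the form $y_L\omega^i$ and $y_\mu\omega^j$, and $J$ annihilates the corresponding messages. In the variables $(y_L,\omega^ky_\mu)$, block $k$ acts by a matrix that does not depend on $k$. As $\gamma\to0$ and then $\tau\to\infty$, this matrix converges to one that generates the reduced model. So the generating functions of the outputs converge uniformly on compact sets that avoid finitely many points. For $\gamma>0$ they are holomorphic in $|\zeta|<1$, because the method converges. The limit therefore has no pole there, and \eqref{rr} gives (C2).

\emph{Step 2: the fixed network.} Run the test instance with $W=(1-\gamma)\I+\gamma J$. The state $y=(y_L,y_\mu)$ obeys $y^+=(A+\gamma K)y$, where $A=\operatorname{diag}(A_L,A_\mu)$ and $K$ does not depend on $\gamma$. Write $x_L=Xy$ and $\Pi=\lim_tA^t$. Define
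\begin{align*}
H_\gamma(\sigma)=\gamma\sigma X\big((1+\gamma\sigma)\I-A-\gamma K\big)^{-1}y(0).
\end{align*}
For large $|\sigma|$, this equals $\sum_t(x_L(t+1)-x_L(t))(1+\gamma\sigma)^{-t-1}$. A convergent linear recurrent sequence converges geometrically, so $H_\gamma(0)=x^*=(1-\theta)/h_\theta$.

As $\gamma\to0$, we have $\gamma((1+\gamma\sigma)\I-A)^{-1}\to\Pi/\sigma$ locally uniformly for $\sigma\ne0$. Hence, locally uniformly off a finite set,
\begin{align*}
H_\gamma(\sigma)\to\sigma X(\sigma\I-\Pi K)^{-1}\Pi y(0)=(1-\theta)S_\theta(\sigma).
\end{align*}
The equality holds because $x_L[k]=X(\I+\Pi K)^k\Pi y(0)$.

Suppose that for every rational $\theta$ there is a sequence $\gamma\to0$ along which $H_\gamma$ has no pole in $|\sigma|<4m/\kappa$. Then every $S_\theta$ is holomorphic in this disk, and $S_\theta(0)=1/h_\theta$. This contradicts Lemma~\ref{lem:pole}. So for some $\theta$ and all small $\gamma$, there is a pole $\sigma_\gamma$ of $H_\gamma$ in the disk. It gives $\limsup_t|x_L(t)-x^*|^{1/t}\ge|1+\gamma\sigma_\gamma|$. Taking $\gamma=1/\chi$ proves the corollary.

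\section{Proof of Theorem \ref{th:anym}}\label{ap:anym}

The sequence $\bar E_k$ is nonincreasing, so we may assume that $\bar E_k\to0$. We construct a schedule in which good steps affect only two $\mu$-clients, whose states are erased afterward.

\emph{Step 1: a minimal model.} Restrict the reduced model to the smallest subspace that contains $B_\mu,B_L$ and is invariant under $M_\mu,M_L$. Then take the quotient by the largest such invariant subspace on which $C_\mu$ and $C_L$ vanish. The outputs and $\Phi$ do not change. In the resulting message space $\mathcal V$, a subspace invariant under both $M_h$ has two properties:
\begin{itemize}
\item[(a)] it equals $\mathcal V$ if it contains both $B_h$;
\item[(b)] it is zero if both $C_h$ vanish on it.
\end{itemize}

\emph{Step 2: the network.} Form two sides, each with $p$ identical $L$-clients and one $\mu$-client. Give the sides opposite values of $b_i$, so that $x^*=0$. Let $W_{\rm a}$ average within each side, let $W_{\rm b}$ average the two $\mu$-clients, and let $W_{\rm g}=(W_{\rm a}+W_{\rm b})/2$.

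On $\mathbf{1}^\perp$, we have $W_{\rm g}=\frac12(\I+e_1e_1^{\bf T}-e_2e_2^{\bf T})$ for unit vectors with $\langle e_1,e_2\rangle^2=2/N$. Its gap is $\frac12(1-\sqrt{1-2/N})\ge\frac1{2N}$, so $W_{\rm g}$ is good.

We use only convex combinations of $\I,J,W_{\rm a},W_{\rm b}$. By symmetry, it suffices to follow $u=(u_L,u_\mu)$ and $x=(x_L,x_\mu)$ on one side. A step is
\begin{align*}
u\leftarrow u-M\Lambda u,\qquad x\leftarrow x-C\Lambda u,
\end{align*}
with $M=\operatorname{diag}(M_L,M_\mu)$ and $C=\operatorname{diag}(C_L,C_\mu)$. The matrix $J$ corresponds to $\Lambda=\I$, and $W_{\rm a},W_{\rm b}$ correspond to
\begin{align*}
\Lambda_{\rm a}u=\frac{(u_L-u_\mu,\ p(u_\mu-u_L))}{p+1},\qquad
\Lambda_{\rm b}u=(0,u_\mu).
\end{align*}
The span of these three maps has the basis
\begin{align}\label{basis}
u\mapsto(u_L,0),\quad u\mapsto(0,u_\mu),\quad u\mapsto(u_\mu,pu_L).
\end{align}

Let $\mathcal U$ be the span of the reachable $u$. It is generated from $(B_L,0)$ and $(0,B_\mu)$ by the maps $M\Lambda$ with $\Lambda$ in \eqref{basis}. These maps preserve the property of having at most one nonzero component. Hence $\mathcal U=\mathcal U_L\times\mathcal U_\mu$, with $B_h\in\mathcal U_h$ and $M_h(\mathcal U_L+\mathcal U_\mu)\subset\mathcal U_h$. By (a),
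\begin{align}\label{reach}
\mathcal U_L+\mathcal U_\mu=\mathcal V,\qquad M_h\mathcal V\subset\mathcal U_h .
\end{align}

\emph{Step 3: a norm on $\mathcal U$.} Let $|u|$ be the supremum, over finite sequences of steps starting from $u$, of the norm of the net change in $x$. Choose $k_0$ with $\bar E_{k_0}<\infty$. Then $|u|$ is finite for states reached after $k_0$ good steps. These states span $\mathcal U$, because the good step $u\leftarrow(\I-\lambda M)u$ is invertible for some $\lambda\in[\frac12,1]$. So $|\cdot|$ is a seminorm on $\mathcal U$.

Its null space is invariant under every $M\Lambda$ and is annihilated by every $C\Lambda$. By \eqref{basis}, the components of its elements span a subspace to which (b) applies. Thus $|\cdot|$ is a norm. For every product $T$ of steps, the definition gives $|Tu|\le2|u|$. If $T$ contains $k$ good steps, then also
\begin{align}\label{decay}
|Tu|\le c_u\bar E_k,
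\end{align}
with $c_u$ independent of $T$ and $k$. This holds for reachable $u$ by the definition of $\bar E_k$, and extends to $\mathcal U$ by linearity.

\emph{Step 4: $M_L+pM_\mu$ is invertible.} Let $\Delta$ be in its kernel. By \eqref{reach}, some $u\in\mathcal U$ has $u_L-u_\mu=\Delta$. Repeated steps $W_{\rm a}$ preserve this difference, so each changes $u$ and $x$ by the same amounts. Both stay bounded by Step~3. Hence $M_h\Delta=0$ and $C_h\Delta=0$ for both $h$, and (b) gives $\Delta=0$.

It follows that $\det(\xi M_\mu+\eta M_L)$ is a nonzero polynomial. It is then the leading part of $\det(\I+\xi M_\mu+\eta M_L)$, so $Q^\circ$ divides it. Since $\rho<1$ implies (C1), Lemma~\ref{lem:pole} shows that it vanishes at $(1,-\kappa)$. There is thus $q_0\ne0$ with
\begin{align*}
M_\mu q_0=\kappa z,\qquad z=M_Lq_0 .
\end{align*}
Here $z\ne0$, because $M_L+pM_\mu$ is invertible.

\emph{Step 5: a slow cycle.} Put $v=(z,0)$, which lies in $\mathcal U$ by \eqref{reach}, and put $\varrho=p\kappa/(p\kappa+1)$. Let $T_{\rm a},T_{\rm b},T_{\rm g}$ be the maps of the three steps. Choose $y\in\mathcal U$ with $y_L-y_\mu=(p+1)(1-\varrho)q_0$. Then
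\begin{align*}
v=\varrho(z,z)+(\I-T_{\rm a})y .
\end{align*}
The map $T_{\rm a}$ fixes $(z,z)$ and has bounded powers. Therefore $\frac1j\sum_{i<j}T_{\rm a}^iv\to\varrho(z,z)$.

From this state, $T_{\rm g}$ changes only the second component and gives some $(\varrho z,z')$. Then $T_{\rm b}^j$ gives $(\varrho z,(\I-M_\mu)^jz')$. The second component tends to zero, by \eqref{decay} applied to $(0,z')\in\mathcal U$ and $j$ steps $J$. Thus the uniformly bounded maps
\begin{align*}
\bar T_j=\frac1j\sum_{i<j}T_{\rm b}^jT_{\rm g}T_{\rm a}^i
\end{align*}
satisfy $\bar T_jv\to\varrho v$, and so $\bar T_j^kv\to\varrho^kv$ for every $k$. Each $\bar T_j^k$ is a convex combination of products containing $k$ good steps. By \eqref{decay}, $\varrho^k|v|\le c_v\bar E_k$. This is the first inequality of the theorem. The second follows from $\chi=4(p+1)\le8p$.

\end{document}
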